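\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{^{\mathsf T}}

\makeatletter
\renewcommand{\section}{\@startsection{section}{1}{0mm}%
{-\baselineskip}{\baselineskip}{\normalfont\scshape\centering}}
\renewcommand{\subsection}{\@startsection{subsection}{2}{0mm}%
{-\baselineskip}{\baselineskip}{\normalfont\itshape\centering}}
\makeatother

\begin{document}

\begin{center}
{\LARGE Why Can't a Small Phylogenetic Mixture Mimic Another Tree?}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

{\bfseries Abstract--}
Sequences produced by a mixture of substitution processes on one tree can be
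indistinguishable from sequences produced by a single process on another.
Allman, Rhodes, and Sullivant proved that, for characters with $\kappa$ states,
this cannot happen with fewer than $\kappa$ classes unless the first tree refines
the second. We give a short, self-contained proof of their theorem in its full
generality. Solving an underdetermined linear system yields a statistic of four
taxa whose mean is zero under the mixture, but is a positive sum of squares under
the unmixed model. The argument works directly on the two given trees, and needs
no reduction to binary trees or quartet models and no results on ranks of
flattenings. An example shows that for DNA the limit of three classes cannot be
raised.

\section*{}

Different sites in an alignment seldom evolve in the same way, and mixture models
account for this by dividing the sites at random among several classes. Even when
all classes share a tree, the pooled data may point to a different one.
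\citet{MS07} and \citet{SV07b} found 2-class mixtures of 2-state processes whose
site pattern probabilities are exactly those of an unmixed process on another
topology. No amount of data can expose such \emph{mimicking}.

The main theorem of \citet{ARS12} shows that these examples depend on having as
many classes as there are states. For DNA, a mixture of two or three classes on
one tree never mimics an unmixed process on a conflicting tree, however its
parameters are chosen.

Our aim is to prove this theorem with as little apparatus as possible. We first
review the existing argument and say which parts of it can be dispensed with. We
then describe the models, state the theorem, and complement it with a 4-class
example. The proofs of both results are in the Appendix.

\subsection*{Mimicking and flattenings}

Earlier work on this question rests on \emph{flattenings}, the matrices obtained
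by arranging site pattern probabilities according to a bipartition of the taxa.
\citet{AR06} and \citet{Eriksson05} recognized that their ranks reveal the tree.
The first of these papers introduced the Kronecker product factorization of a
quartet flattening, and used it to identify the tree for generic parameters
whenever internal vertices have fewer than $\kappa^2$ hidden states. Generic
identifiability has since been established for far larger mixtures
\citep{RS12,KS25}, but results of that kind leave room for exceptional parameters.

To exclude all exceptions, \citet{ARS12} replace the tree of the mixture by a
binary refinement, which must be chosen so that it still conflicts with the other
tree. They then invoke the fact that trees are determined by their quartets, and
pass to the models on two induced quartet trees. There they compare a quoted upper
bound on the rank of a flattening of the mixture with the rank for the unmixed
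model, computed from the Kronecker factorization. This is the shortest earlier
proof we know. Another route is through the exact formula for the rank of an
arbitrary flattening \citep{CFS11,SFB23}, but that formula is itself a harder
result. \citet{SFB23} prove it, for nonsingular and strictly positive transition
matrices, by an induction over families of disjoint paths.

The proof given here has no reduction stage. One common ancestor in the tree of
the mixture supplies both the taxa to be observed and a vertex that separates
them. This takes the place of the binary refinement, the quartet theorem, and the
induced models, and it treats polytomies like any other vertex. The two rank
computations are replaced by a single expected value, which is evaluated by
conditioning once in each tree.

The underlying obstruction is not new. As in \citet{AR06} and \citet{ARS12}, it is
that $\kappa(\kappa-1)<\kappa^2$ while transition matrices are invertible, and the
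function $f$ in our proof can be read as a null vector of their flattening.
Conditioning on separating vertices is also how \citet{SFB23} obtain their upper
bound. Separating models by the sign of an expected value recalls the linear tests
of \citet{SV07a}, although our statistic depends on the parameters and theirs do
not. What we contribute is a more direct path from these ideas to the theorem.

\section*{Phylogenetic Mixture Models}

We use the models of \citet{ARS12}, with $\kappa\ge2$ states. All trees are
unrooted, have their leaves labeled by the same set of taxa, and have internal
vertices of degree at least 3. Deleting an edge divides the taxa into two sets,
forming a \emph{split} $A|B$. A tree $T_1$ is a \emph{refinement} of $T_2$ if every
split of $T_2$ is a split of $T_1$.

To specify a \emph{general continuous-time process} on a tree $T$, subdivide its
edges at finitely many points, and select any vertex as the root. Give the root a
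strictly positive distribution of states. Give each edge of the subdivided tree
its own length $t\ge0$ and irreducible rate matrix $Q$, and hence the transition
matrix $\exp(Qt)$. We write $Z_x$ for the random state at vertex $x$. The
distributions of leaf states obtained in this way form the model $\calm_T$. Those
obtained with positive lengths along all internal edges of $T$ form the \emph{open}
model $\calm_T^+$, in which pendant edges may still have length zero.

If $\calt$ consists of $r$ copies of $T$, the \emph{mixture model} $\calm_\calt$ is
the set of distributions $s_1p_1+\dots+s_rp_r$ with $p_i\in\calm_T$, $s_i\ge0$, and
$\sum s_i=1$. Each class has its own subdivision, root, and numerical parameters.

Two elementary properties of an unmixed process will be needed. The first is the
\emph{Markov property}: given the states at a set of vertices, the states in
different components of the rest of the tree are independent. It holds because the
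joint distribution of all states is a product of one factor for the root and one
for each edge. The second is also standard
\citep[compare][Proposition 2 of the arXiv version]{SFB23}.

\begin{lemma}\label{lem:pair}
For any vertices $x,y$, the matrix $K_{xy}$ with entries
$K_{xy}(j,k)=\Pr(Z_y=k\mid Z_x=j)$ is well defined and invertible. If the path from
$x$ to $y$ has positive length, then $\Pr(Z_x=j,\,Z_y=k)>0$ for all $j,k$.
\end{lemma}

\begin{proof}
The matrix $\exp(Qt)$ has inverse $\exp(-Qt)$. It is the identity for $t=0$ and, by
irreducibility, strictly positive for $t>0$. So along any path leading away from
the root the transition matrix is invertible, and is the identity or strictly
positive according as the length is zero or positive. In particular, every $Z_x$
has a strictly positive distribution $\mu_x$. Let $m$ be the most recent common
ancestor of $x$ and $y$. The joint distribution of $(Z_x,Z_y)$ is the matrix
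$\diag(\mu_x)K_{xy}=K_{mx}\tp\diag(\mu_m)K_{my}$, and both claims follow from the
right-hand side.
\end{proof}

\section*{Results}

\subsection*{Single-tree Mixture Models}

The result to be proved is Theorem 1 of \citet{ARS12}.

\begin{thm}\label{thm:main}
Under the $\kappa$-state general continuous-time model, let $\calt$ consist of
$\kappa-1$ copies of a tree $T_1$, and let $T_2$ be any tree on the same taxa. If
$\calm_\calt$ and $\calm_{T_2}^+$ share a distribution, then $T_1$ is a refinement
of $T_2$.
\end{thm}

Neither tree need be binary, and the mixture may have zero branch lengths or zero
weights. The exception for refinements is unavoidable, since giving length zero to
the extra edges of $T_1$ reproduces every distribution on $T_2$.

Informally, if $T_1$ lacks a split of $T_2$, then there are two pairs of taxa that
communicate in $T_1$ only through a single vertex. A function of the first pair has
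$\kappa^2$ values to be chosen. This is enough freedom to make its mean zero for
every class and every state at that vertex, so that under the mixture it is
uncorrelated with all functions of the second pair. In $T_2$ the same pairs are
linked by two disjoint paths, and no nonzero function can be hidden in this way.

Note that the proof uses nothing about the classes of the mixture beyond the Markov
property at one vertex. They may therefore have arbitrary transition matrices,
including singular ones.

\subsection*{Four-class Mixtures for DNA}

For $\kappa=2$, the examples of \citet{MS07} show that Theorem \ref{thm:main} fails
with one more class. For $\kappa=4$, \citet{ARS12} inferred from a parameter count
that four classes are likely to permit mimicking. The following example, which
plays no part in the proof of the theorem, confirms this. Lengths are measured in
expected substitutions per site.

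\begin{prop}\label{prop:sharp}
Let $q$ be a Jukes-Cantor distribution on the quartet tree $aa'|bb'$, with positive
internal edge length, and with pendant edges of length at least $5$ at $b$ and $b'$.
Then $q$ is a 4-class mixture of general continuous-time distributions on the star
tree, and hence on each of the three quartet trees.
\end{prop}

Such long edges are of little practical concern. They do show that the count of
equations in the proof of Theorem \ref{thm:main} has no slack for DNA.

\section*{Conclusion}

That small mixtures cannot mimic another tree follows from the Markov property, the
invertibility and positivity of transition matrices, and the fact that a
homogeneous linear system with more unknowns than equations has a nonzero solution.
Proposition \ref{prop:sharp} shows that any extension to four or more classes of
DNA sites will need further hypotheses, such as restrictions on branch lengths or
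on the rate matrices of the classes.

\section*{Appendix: Mathematical Arguments}

We identify a real-valued function of two states with a $\kappa\times\kappa$ matrix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $A|B$ is a split of $T_2$ but not of $T_1$, so that $|A|,|B|\ge2$. Given
$p=\sum s_ip_i\in\calm_\calt$ and $q\in\calm_{T_2}^+$, we show that $p\ne q$.

Hang $T_1$ from a leaf $b'\in B$, without regard to the roots of the processes, and
let $v$ be the lowest vertex with all of $A$ below it. Choose $a,a'\in A$ descending
from different children of $v$. Some $b\in B$ also lies below $v$, since otherwise
the edge above $v$ would give the split $A|B$. Exchanging $a$ and $a'$ if necessary,
$b$ and $a'$ descend from different children. Then $v$ separates $\{a,b\}$ from
$\{a',b'\}$ in $T_1$.

Write $\E_i$ for expectation in class $i$ of the mixture. The conditions
\[
\E_i\bigl[f(Z_a,Z_b)\mid Z_v=j\bigr]=0,
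\qquad 1\le i\le\kappa-1,\quad 1\le j\le\kappa,
\]
are $\kappa(\kappa-1)$ homogeneous linear equations in the $\kappa^2$ entries of $f$,
so they have a solution $f\neq0$. In each class $(Z_a,Z_b)$ and $(Z_{a'},Z_{b'})$ are
independent given $Z_v$. Averaging over $Z_v$ and over the classes, we obtain
\begin{equation}\label{eq:zero}
\E_p\bigl[f(Z_a,Z_b)\,g(Z_{a'},Z_{b'})\bigr]=0\quad\text{for every } g.
\end{equation}

Now consider the process on $T_2$. The path from $a$ to $a'$ and the path from $b$
to $b'$ lie on opposite sides of the internal edge giving $A|B$. Let $u$ on the
first path and $w$ on the second be the ends of the shortest path joining them.
Given $(Z_u,Z_w)$, the four leaf states are independent, with the distributions of
$Z_a,Z_{a'}$ depending only on $Z_u$ and those of $Z_b,Z_{b'}$ only on $Z_w$. As
functions of $(Z_u,Z_w)$, the conditional means of $f(Z_a,Z_b)$ and
$g(Z_{a'},Z_{b'})$ are therefore
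\[
F=K_{ua}\,f\,K_{wb}\tp\qquad\text{and}\qquad G=K_{ua'}\,g\,K_{wb'}\tp .
\]
The four matrices $K$ are invertible by Lemma \ref{lem:pair}, so $F\ne0$, and we can
choose $g$ to make $G=F$. Then
\begin{equation}\label{eq:positive}
\E_q\bigl[f(Z_a,Z_b)\,g(Z_{a'},Z_{b'})\bigr]
=\sum_{j,k}\Pr(Z_u=j,\,Z_w=k)\,F(j,k)^2>0,
\end{equation}
since the path from $u$ to $w$ has positive length, and so by Lemma \ref{lem:pair}
all of these probabilities are positive. Comparing \eqref{eq:zero} and
\eqref{eq:positive} gives $p\ne q$.
\end{proof}

\medskip

For the example we use a known device from the embedding problem for Markov
matrices, in which a repeated negative eigenvalue is produced by a rotation through
the angle $\pi$ \citep{Davies10,RF17}.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $u$ be the vertex adjacent to $a,a'$, and $w$ the vertex adjacent to $b,b'$.
Identify the states with $\mathbb Z_2\times\mathbb Z_2$. Under the Jukes-Cantor
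model, $D=Z_w-Z_u$ is independent of the uniformly distributed state $Z_u$. Take the
four values of $D$ as the classes. Given $D=d$, the leaves follow a Markov process
on the star tree with central state $Z_u$ and transition matrices $K_{ua}$,
$K_{ua'}$, $P_dK_{wb}$, $P_dK_{wb'}$, where $P_d$ is the permutation matrix for
adding $d$. It remains to show, for $d\neq0$, that the last two are exponentials of
irreducible rate matrices.

Each has the form $P_d\exp(\tau(J-I))$, where $J$ has all entries $1/4$ and $3\tau/4$
is the edge length, so that $\tau\ge20/3>2\pi$. Order the states so that $P_d$
exchanges the first two and the last two, and set
\[
x=\tfrac1{\sqrt2}(1,-1,0,0)\tp,\qquad y=\tfrac1{\sqrt2}(0,0,1,-1)\tp,\qquad
R=xy\tp-yx\tp .
\]
Both $\exp(\pi R)$ and $P_d$ negate $x$ and $y$ and fix their orthogonal complement,
so they are equal. Since $RJ=JR=0$, the matrix $Q=\pi R+\tau(J-I)$ has zero row sums
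and satisfies $\exp(Q)=P_d\exp(\tau(J-I))$. Its off-diagonal entries are at least
$\tau/4-\pi/2>0$, so it is an irreducible rate matrix. Finally, a process on the
star tree is a process on any quartet tree whose internal edge has length zero.
\end{proof}

\end{document}
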